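# SpliceGen: A Reporting-Frequency Threshold for Counterfactual Generation under Markov Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual patient records are useful in medicine (e.g., as synthetic trial arms), yet few observed patients follow any long treatment sequence. We ask how many observed patients are needed per record if the generated dataset must be close, in total variation, to a trial in which everyone follows the sequence. We assume Markov dynamics on $[0,1]^d$ with $\beta$-Hölder transition densities bounded away from zero, and known propensity scores of at least $\varepsilon$. The answer depends on how often a record reports the patient's state. (1) If reported visits are at least $d/(2\beta)+2$ steps apart, our generator SpliceGen needs $O(\tau)$ patients per record at horizon $\tau$ and fixed tolerance. The same bound holds for baseline–outcome pairs, for every $\beta>0$. Hence, any learner of conditional distributional potential outcomes (CDPOs) inherits its oracle guarantee, up to the tolerance, at a cost linear in the horizon. (2) If reported visits are fewer than $d/(2\beta)$ steps apart, the minimax cost tends to exactly $\varepsilon^{-\tau}$ patients per record as the sample grows. No generator then improves on copying adherent patients. For $d>2\beta$, generating outcomes is thus exponentially cheaper than generating trajectories.

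## 1 Introduction

Chronic diseases are managed through long sequences of treatment decisions. Generative models can show what would happen under a chosen sequence in two ways. They can simulate every intermediate state (Li et al., 2021), or they can generate the outcome directly. Garriga et al. (2026) advocate the second route and propose OrthoGen, an orthogonal learner for CDPOs. Its benchmark is an oracle that observes the counterfactual outcomes.

The central obstacle is the *curse of horizon*. If each prescribed treatment is given with probability $\varepsilon$, only a fraction $\varepsilon^\tau$ of patients follow the whole sequence. OrthoGen uses weights as large as $\varepsilon^{-\tau}$, and its guarantee treats the horizon as a constant.

This leaves two questions. **(1)** *Can the oracle's dataset itself be reproduced at a cost polynomial in the horizon?* This would give oracle guarantees for all generative backbones at once. **(2)** *Does omitting the intermediate states make the problem statistically easier?*

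We answer both questions for Markov dynamics with positive Hölder transition densities and known propensity scores.

① We introduce **SpliceGen**, which assembles each record from short, overlapping fragments of different patients. Reported states are always real states, and only the rule that links fragments is learned. The unreported steps average out its estimation error. If there are enough of them, each record is accurate at the parametric rate, however small $\beta$ is (→ Theorem 1).

② We prove a **limit for all generators**. Two reported states fewer than $d/(2\beta)$ steps apart can have a dependence that a trial displays but that the observed data cannot resolve. A generator can reproduce it only by following observed transitions. These local constraints chain together and restore the curse of horizon (→ Theorem 2).

Together, the results locate the critical spacing at $d/(2\beta)$, up to an additive constant of two (→ Corollary 2).

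## 2 Related work

**(1) Generative learners for potential outcomes.** Doubly robust generative learners exist for static treatments (Luedtke & Fukumizu, 2025; Melnychuk & Feuerriegel, 2025) and for time-varying treatments (Garriga et al., 2026). They allow unknown propensity scores and need no Markov property. Their oracle guarantees concern a given loss under curvature conditions. ⇒ *We make stronger structural assumptions and obtain a guarantee for every learner, with linear dependence on the horizon.*

**(2) The curse of horizon.** The Markov property reduces the efficiency bound for a policy value (Kallus & Uehara, 2020). Fitted Q-evaluation can attain the root-$n$ rate with polynomial horizon dependence when smoothness exceeds $d/2$ (Wang et al., 2024). Weights over short windows are studied by Yuan et al. (2021) and Hu & Wager (2023). ⇒ *These works estimate means. They do not determine when a faithful dataset can be generated.*

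**(3) Generating data from data.** Our criterion is the deficiency of Le Cam (1964), which also underlies sample amplification (Axelrod et al., 2022). Closest to our task, Mandel et al. (2016) replay logged transitions in discrete state spaces and otherwise use rejection sampling of whole episodes. Fonteneau et al. (2010) join transitions with nearby states. The matched-block bootstrap joins blocks of a time series in a similar way (Carlstein et al., 1998). ⇒ *We show when rejection sampling is optimal and when it can be improved exponentially.*

We borrow several tools: sparse grids (Smolyak, 1963), series corrections for inverse Gram matrices (Robins et al., 2008), separate folds for separate factors (Newey & Robins, 2018), and fine-scale alternatives in lower bounds (Brown & Zhang, 1998; Robins et al., 2009).

**Research gap.** We are not aware of earlier work that relates the cost of counterfactual generation to the spacing of the reported visits.

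## 3 Problem setting

**Notation.** We write $\mathrm{TV}$ for total variation distance and $\mathrm{KL}$ for Kullback–Leibler divergence. Let $r=\lceil\beta\rceil-1$. The $\beta$-Hölder norm is the maximum of the sup norms of all derivatives of order at most $r$ and the $(\beta-r)$-Hölder seminorms of those of order $r$. Constants $c,C>0$ may change between lines. They never depend on the sample sizes, the horizon or the reporting schedule.

**Setup.** We observe $n$ i.i.d. patients $(S_0,A_0,\dots,A_{\tau-1},S_\tau)$. The state $S_t\in[0,1]^d$ contains the covariates and the outcome $Y_t$. Treatments lie in a finite set with at least two elements. The history before $A_t$ is $\bar H_t$. We fix a treatment sequence $\bar a=(a_0,\dots,a_{\tau-1})$ and constants $\beta>0$, $L\ge2$ and $\varepsilon\in(0,1)$.

**Assumption 1.**

1. *Markov dynamics.* Given $(\bar H_t,A_t)$, the next state has density $p_t(\cdot\mid S_t,A_t)$.
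2. *Regularity.* The initial density and all $p_t(s'\mid s,a)$ take values in $[1/L,L]$. They have $\beta$-Hölder norm at most $L$ in each state argument separately.
3. *Known propensity scores.* The functions $\pi_t(\bar H_t)=P(A_t=a_t\mid\bar H_t)$ are known and at least $\varepsilon$.

Treatment may depend on the whole history, so time-varying confounding is allowed.

**Identifiability.** Under consistency and sequential exchangeability, the counterfactual states $S_t[\bar a]$ form the Markov chain with the observed initial law and transitions $p_t(\cdot\mid\cdot,a_t)$ (Robins, 1986).

**Estimand.** A *schedule* is a set $\mathcal T\subseteq\{0,\dots,\tau\}$ that contains $0$ and $\tau$. Its *gaps* are the differences between consecutive elements. A *record* is a draw from the law $P^{\bar a}_{\mathcal T}$ of $(S_t[\bar a])_{t\in\mathcal T}$. Full simulation corresponds to $\mathcal T=\{0,\dots,\tau\}$. Oracle data for the CDPO $P(Y_\tau[\bar a]\mid S_0)$ require only $\mathcal T=\{0,\tau\}$.

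> **Target.** A *generator* is a randomized map from the data and the propensity scores to $m$ records. Its error is
> $$\mathrm{Err}=\mathrm{TV}\big(\text{law of the output},\ (P^{\bar a}_{\mathcal T})^{\otimes m}\big).$$
> For a tolerance $\delta\in(0,1)$, let $m^\star$ be the largest $m$ for which some generator has $\mathrm{Err}\le\delta$ under every law satisfying Assumption 1.

Our bounds depend on the schedule through its longest densely reported stretch,
$$\Lambda_g=\max\{t'-t:\ t\le t'\text{ in }\mathcal T,\text{ and all gaps between }t\text{ and }t'\text{ are at most }g\}.$$

**Outline.** Section 4 analyzes two simple generators. Section 5 introduces SpliceGen, and Section 6 gives the lower bound.

## 4 Naïve generators based on copying and matching

• **Copying.** Independently *mark* step $t$ of each patient with probability $\varepsilon\mathbf 1\{A_t=a_t\}/\pi_t(\bar H_t)$. Given the past, a step is marked with probability $\varepsilon$, and a marked step follows $p_t(\cdot\mid S_t,a_t)$. Hence, all steps between times $u$ and $v$ are marked with probability $\varepsilon^{v-u}$. Given this event, $(S_u,\dots,S_v)$ has density
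$$\mu_u(s_u)\prod_{t=u}^{v-1}p_t(s_{t+1}\mid s_t,a_t),\tag{1}$$
where $\mu_u$ is the observed density of $S_u$. We call such a path a *fragment* on $[u,v]$. Fragments on $[0,\tau]$ are exact counterfactual trajectories, and their number is binomial with mean $n\varepsilon^\tau$.

• **Matching.** Partition the state space into cubes. At each step, copy the next state of an unused patient who was in the current cube and received $a_t$.

**Proposition 1.** *Under Assumption 1, let $\beta\le1$, $d>2\beta$ and $\tau\le\sqrt n$. For fixed $\delta$, all large $n$ and every schedule, matching gives*
$$m^\star\ge\Big\lfloor\frac{c\,\delta^2}{\tau}\Big(\frac{n}{\tau\log^2n}\Big)^{2\beta/d}\Big\rfloor .$$

*Proof.* See Appendix C.

Copying suffers from the horizon, and matching suffers from the dimension. We next construct a generator whose output is linear in $n$ and whose cost is linear in $\tau$.

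## 5 SpliceGen

Fix an integer $g\ge3$. Cut $\mathcal T$ at every gap of length at least $g$, and call the intervals spanned by the pieces *blocks*. Insert single-time blocks into long gaps until consecutive blocks are between $g$ and $2g-1$ steps apart. A *link* is the closed interval from the end of one block to the start of the next.

Each block will be copied from one fragment, which also covers the adjacent links. Consecutive fragments therefore overlap on a link. Partition $[0,1]^d$ into cubes of a small constant side $h_0$. The *stratum* of a path on a link is the sequence of cubes that it visits.

> **SpliceGen.**
>
> **Stage 1.** From the first half of the patients, fit a weight $\widetilde W(F,F')\in[1/2,3/2]$ for every link and stratum.
>
> **Stage 2.** Build each record from unused patients in the second half. Draw a fragment for the first block. At each link, let $F$ be the current fragment's path on that link. Draw fragments for the next block, with paths $F'$ on the link, until one is accepted. Accept with probability $\widetilde W(F,F')/2$ if $F$ and $F'$ share a stratum, and reject otherwise. Report the states at the times in $\mathcal T$, each from the fragment of its block.

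If the patients run out, the output is arbitrary.

**Fitting the weight.** Fix a link and a stratum. Relabel the times as $0,\dots,k$, where $g\le k<2g$, and rescale each visited cube to $[0,1]^d$. Let $Q$ be the resulting law of a fragment on the link, given the stratum. The weight combines several spatial resolutions at the unreported times $1,\dots,k-1$.

• *Resolutions.* Fix a large integer $K$. Level $j\in\{0,\dots,K-1\}$ is the finest dyadic partition with at most $n^{j/K}$ cubes. It carries the piecewise polynomials of degree at most $\lceil\beta\rceil$, with a Lebesgue-orthonormal basis whose elements are each supported on one cube. Level $K$ stands for no approximation.

• *Sparse grid over time.* Let
$$\mathcal J=\Big\{\mathbf j\in\{0,\dots,K\}^{k-1}:\ \textstyle\sum_tj_t<(k-2)K\Big\}.$$
This set is closed under decreasing a coordinate. We can therefore define integers $c_{\mathbf j}$ by the formal identity
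$$\sum_{\mathbf j\in\mathcal J}\prod_{t=1}^{k-1}(x_{t,j_t}-x_{t,j_t-1})=\sum_{\mathbf j\in\mathcal J}c_{\mathbf j}\prod_{t=1}^{k-1}x_{t,j_t},\qquad x_{t,-1}=0.\tag{2}$$
Setting all other variables to one gives $\sum_{\mathbf j}c_{\mathbf j}=1$.

For $\mathbf j\in\mathcal J$, let $v_1<\dots<v_l$ be the times with $j_t<K$. Let $e_i$ be the basis vector and $N_i$ the number of cubes at level $j_{v_i}$. Since $\sum_ij_{v_i}\le(l-1)K-1$,
$$l\ge2,\qquad N_i\le n^{1-1/K},\qquad \prod_{i=1}^lN_i\le n^{\,l-1-1/K}.\tag{3}$$

• *Population weight.* Put $G_i=\mathbb E_Q[e_i(S_{v_i})e_i(S_{v_i})^\top]$ and $\Gamma_i=\mathbb E_Q[e_i(S_{v_i})e_{i+1}(S_{v_{i+1}})^\top]$. For paths $F=(S_t)$ and $F'=(S'_t)$, define
$$w_{\mathbf j}(x,x')=e_1(x)^\top G_1^{-1}\Gamma_1G_2^{-1}\cdots\Gamma_{l-1}G_l^{-1}e_l(x'),\qquad W(F,F')=\sum_{\mathbf j\in\mathcal J}c_{\mathbf j}\,w_{\mathbf j}(S_{v_1},S'_{v_l}).\tag{4}$$

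• *Estimation.* Split the training fragments into $4g$ equal folds, and estimate each matrix factor of $w_{\mathbf j}$ on its own fold. For $\Gamma_i$, use the sample mean $\widehat\Gamma_i$. For $G_i^{-1}$, use
$$\widehat B_i=\sum_{r=0}^{R}\widehat E_1\cdots\widehat E_r,\qquad R=\lceil\log_2n\rceil .$$
Here $I-\widehat E_a$ is the sample Gram matrix of the $a$-th of $R$ disjoint batches, which holds a fraction $1/(2a^2)$ of the fold, rounded down. Substitution into (4) gives $\widehat w_{\mathbf j}$ and $\widehat W$.

• *Clipping and centering.* Let $\check W$ be $\widehat W$ clipped to $[3/4,5/4]$. Let $\mathbb P_*$ be the average over the last fold, which is used for nothing else. Set
$$\widetilde W(F,F')=1+\check W(F,F')-\mathbb P_*\big[\check W(F,\cdot)\big].\tag{5}$$

### 5.1 Theoretical properties

**Theorem 1 (Generation by splicing).** *Fix an integer $g\ge3$ and $\gamma\in(0,1]$ with*
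$$\gamma<\frac{2\beta}{d}\cdot\frac{g(g-2)}{g-1}.$$
*There are $K$, $h_0$ and $C$, depending only on $(d,\beta,L,\varepsilon,g,\gamma)$, with the following property. Under Assumption 1, for all $n$, $m$, $\tau$ and $\mathcal T$, SpliceGen satisfies*
$$\mathrm{Err}\le\underbrace{C\sqrt{\frac{\tau m}{n^{\gamma}}}}_{\text{(I) linking error}}+\underbrace{\frac{C\,\tau m}{n\,\varepsilon^{\Lambda_{g-1}}}}_{\text{(II) supply of fragments}} .$$

*Proof.* See Appendix A.

The choice $g=\lceil d/(2\beta)\rceil+2$ permits $\gamma=1$, because $g(g-2)/(g-1)\ge g-3/2$. For $\mathcal T=\{0,\tau\}$, we also have $\Lambda_{g-1}\le g-1$. This proves the following.

**Corollary 1 (Oracle guarantees for every CDPO learner).** *Under Assumption 1, there is $C=C(d,\beta,L,\varepsilon)$ such that $n\ge C\tau m/\delta^2$ patients suffice to generate $m$ baseline–outcome pairs with $\mathrm{Err}\le\delta$. Consider any learner and any guarantee that it meets with probability $p$ when trained on $m$ oracle pairs $(S_0,Y_\tau[\bar a])$. Trained on the generated pairs, it meets the same guarantee with probability at least $p-\delta$.*

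No condition on the backbone, the loss or the optimizer is needed.

**Remark 1 (Estimated propensity scores).** The propensity scores enter only through the marks. Suppose that estimates $\widehat\pi_t\in[\varepsilon,1]$ are fitted on separate data, and mark with $\varepsilon/2$ in place of $\varepsilon$. All nonzero marking probabilities then lie in $[\varepsilon/2,1/2]$. By Pinsker's inequality, using $\widehat\pi_t$ adds at most $C\{n\sum_t\mathbb E(\widehat\pi_t-\pi_t)^2\}^{1/2}$ to the error in Corollary 1. Propensity models that are estimable at the parametric rate therefore keep the cost per pair polynomial in $\tau$.

## 6 Limits of generating densely reported records

For densely reported stretches, the exponential factor in term (II) is unavoidable.

**Theorem 2 (Lower bound).** *Fix an integer $1\le g<d/(2\beta)$, a tolerance $\delta\in(0,1)$ and $\iota>0$. In the model of Assumption 1, there is $n_0$, independent of $\tau$ and $\mathcal T$, such that for $n\ge n_0$ and every schedule with $\Lambda_g\ge1$,*
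$$m^\star\le\max\big\{(1+\iota)\,n\,\varepsilon^{\Lambda_g},\ \ n^{2\beta g/d+\iota}\big\}.$$

*Proof.* See Appendix B.

The hard instances have no confounding. Their states are nearly independent over time and have the same marginal distributions with and without the intervention. Thus, neither fast mixing nor perfect overlap of the state distributions removes the obstruction.

**Corollary 2 (Reporting-frequency threshold).** *In the model of Assumption 1, fix $\delta\in(0,1)$.*

* **(a)** *If all gaps are smaller than $d/(2\beta)$ and $\tau$ is fixed, then $m^\star/n\to\varepsilon^\tau$ as $n\to\infty$.*
* **(b)** *If all gaps are at least $d/(2\beta)+2$, then $m^\star\ge\lfloor c\,\delta^2n/\tau\rfloor$ for all $n$ and $\tau$.*
* **(c)** *Let $\beta\le1$, $d>2\beta$ and $\log n/\log(1/\varepsilon)\le\tau\le n^{o(1)}$. Then $m^\star=n^{2\beta/d+o(1)}$ for full trajectories, whereas $m^\star\ge n^{1-o(1)}$ for baseline–outcome pairs.*

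*Proof.* For (a), combine copying with Theorem 2, taking $g$ to be the largest gap and letting $\iota\downarrow0$. For (b), apply Theorem 1 with $g=\lceil d/(2\beta)\rceil+2$, $\gamma=1$ and $\Lambda_{g-1}=0$. For (c), combine Proposition 1, Theorem 2 with $g=1$, and Corollary 1. ∎

For example, take Lipschitz dynamics in dimension 21. Reporting every 10th visit costs $\varepsilon^{-\tau}$ patients per record asymptotically. Reporting every 12th visit costs $O(\tau)$, since Theorem 1 already permits $\gamma=1$ at $g=12$.

**Limitations.** At most two integer spacings, those in $[d/(2\beta),d/(2\beta)+2)$, remain unclassified. The constants in Theorem 1 grow rapidly with the dimension, and we report no experiments. We do not treat propensity scores estimated at nonparametric rates. Theorem 2 is a worst-case statement about faithful datasets, so it does not preclude accurate estimates of particular summaries from a trajectory simulator.

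**Conclusion.** For Markov dynamics with positive Hölder densities and known propensity scores, the exponential cost of generation is governed by the longest densely reported stretch. When $d>2\beta$, this gives a statistical reason to generate outcomes directly. Their cost is at most linear in the horizon, while that of full trajectories is exponential.

## Appendix A: Theoretical properties of SpliceGen

### A.1 Preliminaries

By enlarging $C$, we may assume that $n$ is large. Choose $K$ such that
$$\frac{2\beta}{d}\Big\{\frac{g(g-2)}{g-1}-\frac{2g}{K}\Big\}\ge\gamma.\tag{6}$$
Let $\eta\in(0,1/4]$ be a small constant, fixed in Lemma 3. The symbols $C_0$ and $O(\eta)$ involve constants that depend only on $(d,\beta,g,K)$. In particular, these constants do not depend on $\eta$ or $h_0$.

Each $\mu_u$ is the initial density or a mixture of transition densities, so it satisfies the bounds of Assumption 1. The logarithm of (1) on a link thus has a modulus of continuity that depends only on $(d,\beta,L,g)$. Choose $h_0$ so small that the rescaled density $q$ of every stratum satisfies
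$$|q-1|\le\eta.\tag{7}$$
All marginals of $q$ then satisfy (7) too. Since $q$ is a product of functions of consecutive states, $Q$ is Markov.

Write $q_t$ and $q_{t,u}$ for the marginals, and put
$$\rho_t=\frac{q_{t,t+1}}{q_t\otimes q_{t+1}},\qquad \rho=\frac{q_{0,k}}{q_0\otimes q_k}.$$
The density $q$ is Hölder in each state and bounded below. Hence, $\rho_t$ has $\beta$-Hölder norm at most $C$ in each argument.

Let $T_t:L^2(q_{t+1})\to L^2(q_t)$ be the conditional expectation operator. Its kernel is $\rho_t$, and the kernel of $T_0\cdots T_{k-1}$ is $\rho$. For independent $F,F'\sim Q$ and a fixed function $V$, define
$$\mathcal C[V](s,s')=\mathbb E\big[V(F,F')\mid S_0=s,\ S'_k=s'\big].$$
We measure such kernels in the norm $\|\cdot\|$ of $L^2(q_0\otimes q_k)$. This is the Hilbert–Schmidt norm of the corresponding operator.

### A.2 Bias of the sparse grid

**Lemma 1.** $\|\mathcal C[W]-\rho\|^2\le Cn^{-\gamma}$.

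*Proof.* Let $\Pi_t^j$ be the orthogonal projection in $L^2(q_t)$ onto level $j$, with $\Pi_t^{-1}=0$ and $\Pi_t^K=I$. The levels are nested, so $D_t^j=\Pi_t^j-\Pi_t^{j-1}$ is an orthogonal projection, and $\sum_jD_t^j=I$.

By the Markov property, $\mathcal C[w_{\mathbf j}(S_{v_1},S'_{v_l})]$ is the kernel of $T_0\Pi_1^{j_1}T_1\cdots\Pi_{k-1}^{j_{k-1}}T_{k-1}$. By (2), $\rho-\mathcal C[W]$ is therefore the kernel of
$$\sum_{\mathbf j\notin\mathcal J}T_0D_1^{j_1}T_1\cdots D_{k-1}^{j_{k-1}}T_{k-1}.\tag{8}$$

Put $b=n^{-\beta/(Kd)}$. Taylor approximation of the one-step kernels on the cubes of level $j-1$, in either argument, gives
$$\|D_t^jT_t\|_{\rm HS}+\|T_{t-1}D_t^j\|_{\rm HS}\le Cb^{\,j-1}.$$
For $j=0$, this bound is trivial.

In a term of (8), let $t^*$ maximize $j_t$, and write the projection at $t^*$ as its own square. Pair $T_{t-1}$ with $D_t^{j_t}$ for $t\le t^*$, and pair $D_t^{j_t}$ with $T_t$ for $t\ge t^*$. The term then has norm at most $Cb^{\,\sum_tj_t+\max_tj_t-k}$. Outside $\mathcal J$,
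$$\sum_tj_t+\max_tj_t\ge\frac{k}{k-1}\sum_tj_t\ge K\,\frac{k(k-2)}{k-1}.$$
The number of terms is constant and $g\le k<2g$. The claim follows from (6). ∎

### A.3 Estimation error

In this subsection, the training sample consists of at least $cn$ independent draws from $Q$.

**Lemma 2.** $\mathbb E\|\mathcal C[\widehat W]-\mathcal C[W]\|^2\le C/n$.

*Proof.* For a coefficient vector $v$ in a basis $e$, let $|v|$ be its Euclidean norm and let $|v|_\infty=\sup_x|e(x)^\top v|$. We first show that each factor $X\in\{\widehat\Gamma_i,\widehat B_i\}$ satisfies, for fixed $u$ and $v$,
$$\mathbb E|X^\top u|^2\le C|u|^2,\qquad \operatorname{Var}(u^\top Xv)\le\frac Cn|u|^2|v|_\infty^2,\qquad |(\mathbb EX)v|_\infty\le C|v|_\infty.\tag{9}$$

*The factors $\widehat\Gamma_i$.* The first bound follows from $|e_{i+1}(x)|^2\le CN_{i+1}\le Cn$. The second is the variance of a sample mean. The third holds because Lebesgue projection onto piecewise polynomials is bounded in the sup norm.

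*The factors $\widehat B_i$.* Put $E=I-G_i$. By (7), its operator norm is at most $\eta$. The same calculations give, for large $n$ and $a\le R$,
$$\mathbb E|\widehat E_au|^2\le\Big(\eta^2+\frac{CN_ia^2}{n}\Big)|u|^2\le\frac{|u|^2}4,\qquad \operatorname{Var}(u^\top\widehat E_av)\le\frac{Ca^2}{n}|u|^2|v|^2_\infty .$$
The matrix $E$ is block diagonal with blocks of fixed size, so $|E^rv|_\infty\le C2^{-r}|v|_\infty$. Summing over $r$ gives the first and third bounds in (9). For the second, write
$$\widehat E_1\cdots\widehat E_r-E^r=\sum_{a=1}^r\widehat E_1\cdots\widehat E_{a-1}(\widehat E_a-E)E^{r-a}.$$
By independence, the $a$-th term contributes at most $Ca2^{-r}n^{-1/2}|u||v|_\infty$ in $L^2$. These bounds are summable over $a\le r$ and $r$, which proves (9).

Now fix $s$, $s'$ and $\mathbf j$. Since $1\le v_1<v_l\le k-1$, the conditional densities of $S_{v_1}$ given $S_0=s$ and of $S'_{v_l}$ given $S'_k=s'$ are bounded. This is where the unreported steps are used. It follows that
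$$\mathcal C[\widehat w_{\mathbf j}](s,s')=u^\top X_1\cdots X_{2l-1}v,\qquad |u|+|v|_\infty\le C,$$
with independent factors $X_i$.

Replace the factors by their means one at a time, from right to left. By (9), each replacement costs at most $Cn^{-1/2}$ in $L^2$. Finally, $\mathbb E\widehat B_i=(I-E^{R+1})G_i^{-1}$ is within $C/n$ of $G_i^{-1}$ in operator norm. Sum over $\mathbf j$ and integrate over $(s,s')$. ∎

The next lemma shows that the signed combination $\widehat W$ is close to one, so that it can serve as an acceptance weight.

**Lemma 3.** *If $\eta$ is small enough, depending only on $(d,\beta,g,K)$, then $\sup_{F,F'}\mathbb E(\widehat W-\check W)^2\le C/n$.*

*Proof.* Put $\ell=\log^3n$. Call an event *likely* if it fails with probability at most $Ce^{-c\ell}$. Intersections of polynomially many likely events are likely. We use Bernstein's inequality in the following form. An average of at least $cn$ i.i.d. variables that are bounded by $M$ and have first absolute moment at most $C$ is likely to lie within $C\{(M\ell/n)^{1/2}+M\ell/n\}$ of its mean.

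*Step 1: Gram matrices.* Each batch has at least $cn/\log^2n$ elements, and $N_i\le n^{1-1/K}$. Applying Bernstein's inequality to each entry of each diagonal block shows that, likely, all $\widehat E_a$ have operator norm at most $2\eta$. Then each $\widehat B_i$ is within $4\eta$ of $I$.

Condition on such $\widehat B_i$, and put $\kappa_i(x,y)=e_i(x)^\top\widehat B_ie_i(y)$. This kernel vanishes unless $x$ and $y$ share a cube. It is bounded by $C_0N_i$, and its Lebesgue integral in either argument is $1+O(\eta)$.

*Step 2: Recursion.* Fix $\mathbf j$ and $x'$. Let $\mathbb P_i$ be the average over the fold of $\widehat\Gamma_i$. Define
$$f_l=\kappa_l(\cdot,x'),\qquad f_i(x)=\mathbb P_i\big[\kappa_i(x,S_{v_i})f_{i+1}(S_{v_{i+1}})\big],$$
so that $f_1(x)=\widehat w_{\mathbf j}(x,x')$. Let $\lambda_l=N_l$ and $\lambda_i=(1+\lambda_{i+1})N_i\ell/n$. For large $n$, all $\lambda_i$ are at most $n^{1-1/K}$. We show by downward induction that, likely,
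$$\int|f_i|\le C_0,\qquad\int f_i=1+O(\eta),\qquad\sup|f_i|\le C(1+\lambda_i).\tag{10}$$

This holds for $i=l$. Assume it for $i+1$, and condition on $f_{i+1}$. By Bernstein's inequality, $\mathbb P_if_{i+1}$ and $\mathbb P_i|f_{i+1}|$ are likely within $o(1)$ of their means. Integrating the definition of $f_i$ and using (7) gives the first two claims.

For fixed $x$, the summands of $f_i(x)$ have mean $1+O(\eta)$, again by (7). They have first absolute moment at most $C$ and are bounded by $CN_i(1+\lambda_{i+1})$. Hence, likely,
$$|f_i(x)-1|\le O(\eta)+C\big(\sqrt{\lambda_i}+\lambda_i\big).\tag{11}$$
Since $f_i$ is a polynomial on each cube, applying (11) on a fixed interpolation grid in each cube gives the third claim.

*Step 3: Conclusion.* Expanding the recursion for $\lambda_1$ and using (3),
$$\lambda_1\le C\ell^{\,l}\Big(n^{-1/K}+n^{-(l-1)}\prod_iN_i\Big)\le C\ell^{\,l}n^{-1/K}\to0 .$$
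Thus, $\widehat w_{\mathbf j}(x,x')=1+O(\eta)$ is likely. Because $\sum_{\mathbf j}c_{\mathbf j}=1$, the same holds for $\widehat W(F,F')$. Choose $\eta$ so that this deviation is at most $1/4$, in which case $\widehat W=\check W$. On the remaining event, use the deterministic bound $|\widehat W|\le e^{C\log^2n}$. ∎

**Lemma 4.** *Let $Z(F)=\int\widetilde W(F,F')\,Q(\mathrm dF')$. Then $\mathbb E\|\mathcal C[\widetilde W/Z]-\rho\|^2\le Cn^{-\gamma}$.*

*Proof.* By (5), $Z-1$ is the error of a sample mean of bounded variables. Hence, $\mathbb E(Z(F)-1)^2\le C/n$ for every $F$. Put $W^\circ=1+\check W-\int\check W\,Q(\mathrm dF')$. Then $\widetilde W=W^\circ+Z-1$, and
$$\Big|\frac{\widetilde W}{Z}-W^\circ\Big|=\frac{|Z-1|\,|1-W^\circ|}{Z}\le|Z-1|.$$

Let $\Delta=\mathcal C[\check W]-\rho$. Lemmas 1–3 give $\mathbb E\|\Delta\|^2\le Cn^{-\gamma}$. Since $\int\rho(s,s')q_k(s')\,\mathrm ds'=1$,
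$$\mathcal C[W^\circ]-\rho=\Delta-\int\Delta(\cdot,s')q_k(s')\,\mathrm ds'.$$
The right-hand side has norm at most $\|\Delta\|$. ∎

### A.4 Proof of Theorem 1

*Training.* For a given link and stratum, a patient supplies a fragment with probability at least $(\varepsilon h_0^d/L)^{2g}$. Except with probability $Ce^{-cn}$, at least $cn$ such fragments are available. Given their number, they are i.i.d. from $Q$. In the exceptional case, set $\widetilde W=1$. The bound of Lemma 4 then holds unconditionally.

*Law of one record.* Condition on the weights, and suppose for now that Stage 2 has unlimited patients. The records are then i.i.d. We keep all states in all blocks, since deleting states cannot increase the error.

Acceptance of a fragment depends only on its states up to the start of its block. From there on, the accepted fragment follows the true transitions. The retained states therefore form a Markov chain with the correct initial law and the correct transitions inside blocks.

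Consider a link that starts in state $s$. Let $P(\sigma\mid s)$ be the true probability of stratum $\sigma$. Given $s$ and $\sigma$, the path $F$ has law $Q^\sigma(\cdot\mid S_0=s)$. Given $F$, the accepted path has density $\widetilde W(F,\cdot)/Z(F)$ with respect to $Q^\sigma$. In the original coordinates, the generated and true transition densities across the link are thus
$$\widehat p(s'\mid s)=\sum_\sigma P(\sigma\mid s)\,q^\sigma_k(s')\,\mathcal C^\sigma[\widetilde W/Z](s,s'),\qquad p(s'\mid s)=\sum_\sigma P(\sigma\mid s)\,q^\sigma_k(s')\,\rho^\sigma(s,s').$$
The number of strata is constant, so Lemma 4 gives $\mathbb E\iint(\widehat p-p)^2\le Cn^{-\gamma}$.

*Term (I).* We have $p\ge1/L$. Also, $\widehat p\le C$, so all generated states have densities at most $C$. Apply the chain rule for KL and bound each conditional KL by the $\chi^2$-divergence. There are at most $\tau$ links, so the expected KL divergence of one generated record from the truth is at most $C\tau n^{-\gamma}$. Pinsker's inequality and convexity of TV give term (I).

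*Term (II).* A fragment in Stage 2 spans at most $\Lambda_{g-1}+4g$ steps. Each unused patient therefore yields an accepted fragment with conditional probability at least $c\,\varepsilon^{\Lambda_{g-1}}$. There are at most $\tau+1$ blocks, so the expected number of patients used is at most $C\tau m\,\varepsilon^{-\Lambda_{g-1}}$. Markov's inequality bounds the probability of running out by term (II). ∎

## Appendix B: Proof of Theorem 2

We construct a random instance and a test, depending on the instance, that trial data pass and generated data fail. All limits are uniform in $\tau$, $\mathcal T$ and the generator.

### B.1 The instances

Decrease $\iota$ so that $2\beta g/d+\iota\le1$. Let $m$ be the bound in the theorem, rounded up, so that $m\le2n+1$. Records can always be discarded, so it suffices to show that the worst-case error at this $m$ tends to one.

Take consecutive reporting times $t_0<\dots<t_J$ with gaps $g_j=t_{j+1}-t_j\le g$ and span $\Lambda_g$. If the span reaches $\log n/\log(1/\varepsilon)$, stop the sequence as soon as it does. The resulting span $\Lambda=t_J-t_0$ satisfies
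$$1\le J\le\Lambda\le C\log n,\qquad m\ge(1+\iota)n\varepsilon^\Lambda.\tag{12}$$

Partition $[0,1]^d$ into $N\asymp n^{1+\iota/4}$ equal cubes. Let $\phi$ be a smooth function supported in the open unit cube, with
$$|\phi|\le1,\qquad\int\phi=0,\qquad\lambda:=\int\phi^2\ge1-\log^{-2}n .$$
Smoothing the sign of $x_1-1/2$ gives such a function, with derivatives up to order $\lceil\beta\rceil$ bounded by a power of $\log n$.

For each time $t\in[t_0,t_J]$ and each cube $B$, draw an independent uniform sign $\zeta_{t,B}$. On $B$, let $z_t$ be $\zeta_{t,B}$ times the copy of $\phi$ rescaled to $B$. Put $\theta=n^{-(1+\iota/2)\beta/d}$ and
$$p_t(s'\mid s,a)=1+\theta\,\mathbf 1\{a=a_t\}\,z_t(s)z_{t+1}(s'),\qquad t_0\le t<t_J.$$
The initial density and all other transitions are uniform. Each treatment equals $a_t$ with probability $\varepsilon$, independently of the past.

The perturbation has Hölder norm at most $\theta N^{\beta/d}(\log n)^C\to0$, so Assumption 1 holds for large $n$. Moreover,
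$$m\theta^{2g}\ge n^{\iota/2},\qquad\omega:=n(\Lambda+1)/N\le n^{-\iota/5}.\tag{13}$$
Each $z_t$ integrates to zero on every cube. The cubes visited by a patient are therefore independent and uniform, and they are independent of the treatments and of $\zeta$. The same holds under the intervention.

### B.2 The test

Among $m$ records, call one *isolated* if it shares no cube with another record at any of the times $t_0,\dots,t_J$. Define
$$U_j=\sum_{\text{isolated records}}z_{t_j}(S_{t_j})\,z_{t_{j+1}}(S_{t_{j+1}}),\qquad\chi=\frac{\iota}{6J}\ge\frac{c}{\log n}.$$
The records *pass* if $U_j\ge(1-\chi)m\theta^{g_j}$ for every $j<J$.

**Lemma 5.** *For every $\zeta$, trial data pass with probability $1-o(1)$.*

*Proof.* The expected number of non-isolated records is at most $m^2(\Lambda+1)/N\le3m\omega$. With probability $1-o(1)$, there are at most $m\sqrt\omega$ of them.

The transition density from $t_j$ to $t_{j+1}$ is $1+\lambda^{g_j-1}\theta^{g_j}z_{t_j}(s)z_{t_{j+1}}(s')$. Given the cubes at the times $t_0,\dots,t_J$, the summands of $U_j$ are therefore independent, bounded by one, and have mean $\lambda^{g_j+1}\theta^{g_j}$. For large $n$, the conditional mean of $U_j$ is at least $(1-\chi/2)m\theta^{g_j}$. By Chebyshev's inequality and (13), the conditional failure probability is at most $4J/(\chi^2m\theta^{2g})\to0$. ∎

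### B.3 The graph of observed transitions

Form a multigraph with vertices $(t,B)$ for $t_0\le t\le t_J$. For $t_0\le t<t_J$, each observed step with $A_t=a_t$ gives an edge between the cubes of $S_t$ and $S_{t+1}$. A path is *forward* if time increases along every edge.

**Lemma 6.** *Let $K_0=\lceil5/\iota\rceil+2$. With probability $1-o(1)$:*

1. *The graph is a forest.*
2. *Each component has at most $K_0$ vertices at any one time.*
3. *There are at most $(1-\iota/3)m$ forward paths from time $t_0$ to time $t_J$.*

*Proof.* Consider the bipartite graph that joins each patient to the $\Lambda+1$ vertices that the patient visits.

A cycle through $r\ge2$ patients requires $r$ coincidences of cubes, on disjoint pairs of independent uniform labels. The expected number of such cycles is at most $\omega^r$. Hence, the bipartite graph is a forest with probability $1-o(1)$. Replacing each patient's star by a subset of the edges of a path through its leaves creates no cycle. This proves the first claim.

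Two patients share a vertex with probability at most $(\Lambda+1)/N$. Summing over spanning trees, the expected number of connected sets of $K_0$ patients is at most $Cn\omega^{K_0-1}\to0$. This proves the second claim.

The number of forward paths from $t_0$ to $t_J$ that use a single patient is binomial. By (12), its mean $n\varepsilon^\Lambda$ is at most $(1-\iota/2)m$. The expected number of such paths that change patient at least once is at most
$$n\varepsilon^\Lambda\sum_{r\ge1}\binom{\Lambda-1}{r}\Big(\frac nN\Big)^r\le m(e^\omega-1)=o(m).$$
Since $m\to\infty$, the inequalities of Chebyshev and Markov give the third claim. ∎

### B.4 Generated data fail the test

Condition on observed data that satisfy Lemma 6 and on the generator's output. Given the data, the output is independent of $\zeta$. The posterior of $\zeta$ is thus proportional to
$$\prod_{\text{edges }e=\{x,y\}}(1+\theta_e\zeta_x\zeta_y),\qquad|\theta_e|\le\theta .$$

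On a forest, change variables to one root sign per component and the products $\zeta_x\zeta_y$ along the edges. These variables are independent under the posterior. The roots are uniform, and the product along edge $e$ has mean $\theta_e$. Consequently, different components are independent. The posterior mean of $\zeta_x\zeta_y$ is zero for disconnected vertices, and otherwise has absolute value at most $\theta^{\operatorname{dist}(x,y)}$.

Call a record *supported at $j$* if it is isolated and a forward path joins its cubes at times $t_j$ and $t_{j+1}$. Records supported at every $j$ yield distinct forward paths from $t_0$ to $t_J$. By Lemma 6, at least $\iota m/3$ records are unsupported at some $j$. Hence, there is one $j$ at which at least $\iota m/(3J)=2\chi m$ records are unsupported. This $j$ is determined by the data and the output.

A path between times $t_j$ and $t_{j+1}$ has length $g_j$ if it is forward, and length at least $g_j+2$ otherwise. For large $n$, the posterior mean of $U_j$ is therefore at most
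$$(1-2\chi)m\theta^{g_j}+m\theta^{g_j+2}\le\Big(1-\frac{3\chi}2\Big)m\theta^{g_j}.$$

Each summand of $U_j$ involves at most two components. Isolated records use distinct vertices, so each component is involved in at most $2K_0$ summands. The posterior variance of $U_j$ is thus at most $4K_0m$. By Chebyshev's inequality and (13), the posterior probability of passing is at most
$$\frac{16K_0}{\chi^2m\theta^{2g}}\to0 .$$

Averaged over $\zeta$, generated data therefore pass with probability $o(1)$. By Lemma 5, trial data pass with probability $1-o(1)$. Hence, some $\zeta$ has $\mathrm{Err}\ge1-o(1)>\delta$. ∎

## Appendix C: Proof of Proposition 1

Split the patients into $\tau+1$ equal groups, discarding any remainder. One group supplies the initial states, and each other group supplies one transition. Use $N\asymp n/(\tau\log^2n)$ cubes, and let $m\le N$.

For time $t$ and cube $B$, form a queue from the patients of group $t$ with $S_t\in B$ and $A_t=a_t$. Their next states are i.i.d. from a mixture of the densities $p_t(\cdot\mid s,a_t)$ over $s\in B$. Since $\beta\le1$, this mixture is uniformly within $CN^{-\beta/d}$ of each of those densities.

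With unlimited queues, the generated records are i.i.d. Markov paths. Because the true densities are at least $1/L$, the KL divergence of the $m$ records from trial data is at most $Cm\tau N^{-2\beta/d}$.

The actual length of each queue is binomial with mean at least $c\log^2n$. The demand for it is binomial with mean at most $L$. By Chernoff's inequality and a union bound over the $\tau N$ queues, none runs out with probability $1-o(1)$. Pinsker's inequality gives
$$\mathrm{Err}\le C\sqrt{m\tau N^{-2\beta/d}}+o(1).$$
The stated value of $m$ is at most $N$ and makes this bound at most $\delta$. ∎
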